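# UNDECIDABILITY FOR SOLUTION PATHS OF EQUILIBRIUM PROBLEMS UNDER POLYHEDRAL CONSTRAINTS: APPLICATION TO QUANTITATIVE STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the converse of the stability theorems for parametric equilibrium problems, in particular of the one obtained by M. Ait Mansour, R. A. Elakri and M. Laghdir [3]. The constraints are $Ax\le b(\lambda)$ in $\mathbb R^8$, with one real parameter. Both $b(\lambda)$ and the proposed solution $\xi(\lambda)$ are continuous and piecewise affine, with rational data. Call a bifunction *stable* if its equilibrium problem has exactly one solution on every polytope in its domain, and this solution depends continuously on the polytope. For a suitable fixed matrix $A$, we prove that no algorithm decides whether $\xi$ is the solution path of a stable bifunction. The same holds for the quasimonotone, strongly quasiconvex problems of [3], assumed solvable on polytopes, and for smooth strongly monotone variational inequalities. As an application, among the paths that do come from stable problems, the best attainable Hölder and Lipschitz constants have no computable bound in terms of the data.

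*2020 Mathematics Subject Classification.* 49J40, 49K40, 90C31, 90C33, 03D35.

*Key words and phrases.* Parametric equilibrium problems, quantitative stability, polyhedral constraints, strong quasiconvexity, quasimonotonicity, inverse problems, undecidability.

## 1. Introduction

Stability theory for equilibrium problems looks for weak assumptions under which solutions respond in a controlled way to a change of the data. Each such theorem raises a converse question: which responses can the problems it covers actually produce? The question is practical when solutions are observed and the objective is not, as in traffic and consumer models [1, 6].

Let $D\subset\mathbb R^n$ be convex, $f:D\times D\to\mathbb R$ and $K\subset D$. The equilibrium problem is to find $x\in K$ such that

$$EP(f,K)\qquad f(x,y)\ge0,\quad\forall y\in K.\tag{1.1}$$

We perturb the right-hand side of a system of linear inequalities,

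$$K(b)=\{x\in\mathbb R^n:\ Ax\le b\}.\tag{1.2}$$

The known results bound the solution $x_b$ of $EP(f,K(b))$ by estimates of the type

$$\|x_b-x_{b'}\|\le C\,\|b-b'\|^q.\tag{1.3}$$

Yen [17] obtained $q=1$ for strongly monotone Lipschitz variational inequalities. Ait Mansour and Riahi [4] gave Hölder estimates for strongly monotone bifunctions. Ait Mansour, Elakri and Laghdir [3, Theorem 4.13 and Example 4.15] reached $q=1/2$ with quasimonotonicity and strong quasiconvexity in place of strong monotonicity. They set the goal of finding the sharpest error bounds.

In this paper we start from a continuous piecewise affine path $\lambda\mapsto(b(\lambda),\xi(\lambda))$, $\lambda\in[0,1]$, given by finitely many rational numbers. We ask whether some well-behaved $f$ has $x_{b(\lambda)}=\xi(\lambda)$ for all $\lambda$. Theorem 4.6 attaches such a path in $\mathbb R^8$ to every run of a counter machine, with the following dichotomy.

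- If the run halts, the path is the solution path of a $C^\infty$, Lipschitz, strongly monotone variational inequality.
- If it does not halt, the path is not produced by any bifunction whose solution exists, is unique and varies continuously on all polytopes in its domain.

The second alternative assumes neither convexity nor monotonicity. So the recognition problem is undecidable for every class between these two extremes, including that of [3]. Sampling does not help, since every finite sample of each of our paths is consistent with a strongly monotone operator. In the halting case, the constant in (1.3) is at least exponential in the running time, whichever stable bifunction produces the path (Theorem 5.1).

The main observation is that uniqueness and continuity alone impose a rule of inference on solutions over segments (Proposition 3.2). This rule can have two premises, which lets a single real parameter carry a computation. In the halting case, the inferences are encoded by linear inequalities between functions of one variable, and these functions become the components of one strongly monotone operator.

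The closest earlier results concern finitely many observations. Afriat [1] and John [10] gave linear tests for concave maximization and for skew-symmetric concave–convex bifunctions. Bertsimas, Gupta and Paschalidis [6] studied inverse variational inequalities. Aguiar, Hjertstrand, Serrano and Evren [2] treat the weak axiom of revealed preference, the economic counterpart of pseudomonotonicity, and Echenique [8] proved that testing separability is NP-hard. In dynamics, reachability is undecidable for piecewise affine maps of the plane [12], while the one-dimensional case is a well-known open problem [7]. Computing along segments recalls the ray tracing of [16], and our passage to a limit resembles the perturbed machines of [5]. We also use Minsky's coding by prime exponents [13], the moment curve as in Gale [9], and Minty's link between monotone and nonexpansive maps [14].

We do not settle the recognition problem for finitely many observations, nor for minimization problems $f(x,y)=g(y)-g(x)$. We do not claim that dimension $8$ is minimal.

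Section 2 fixes the classes of problems. Section 3 proves the rule of inference. Section 4 contains the construction and the main theorem, and Section 5 applies it to error bounds.

## 2. Preliminaries

The norm is Euclidean, $haus$ is the Hausdorff distance, and $t_+=\max\{t,0\}$. A *polytope* is the convex hull of a nonempty finite set, and may have empty interior. The solution set of $EP(f,K)$ is $S(f,K)$.

### 2.1. Stable bifunctions and solution paths

**Definition 2.1.** A bifunction $f:D\times D\to\mathbb R$, with $D$ convex, is *stable* if $S(f,K)$ is a singleton $\{\sigma(K)\}$ for every polytope $K\subset D$, and $K\mapsto\sigma(K)$ is continuous for the Hausdorff distance.

**Definition 2.2.** A *path* for an integer matrix $A$ is a pair $\pi=(b,\xi)$ of continuous piecewise affine maps on $[0,1]$, with finitely many pieces and rational data, such that $K(b(\lambda))$ is a polytope containing $\xi(\lambda)$ for every $\lambda$.

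A bifunction $f$ *realizes* $\pi$ if $D$ contains all these polytopes and
$$\xi(\lambda)\in S\big(f,K(b(\lambda))\big),\quad\forall\lambda\in[0,1].$$
An operator $T:\mathbb R^n\to\mathbb R^n$ realizes $\pi$ if $f_T(x,y)=\langle T(x),y-x\rangle$ does.

### 2.2. Generalized convexity and generalized monotonicity

Consider the following assumptions, for all $x,y,y'\in D$ and $t\in[0,1]$.

- $(\mathcal H_1)$ $f(x,x)=0$, and $f(x,\cdot)$ is $\alpha$-strongly quasiconvex with $\alpha>0$:
$$f(x,ty+(1-t)y')\le\max\{f(x,y),f(x,y')\}-\alpha t(1-t)\|y-y'\|^2.$$
- $(\mathcal H_2)$ $|f(x,y)-f(x,y')|\le R\|y-y'\|$.
- $(\mathcal H_3)$ $f(x,y)>0$ implies $f(y,x)\le\mu\|x-y\|^2$, where $0\le\mu<\alpha/4$.
- $(\mathcal H_4)$ $S(f,K)\neq\emptyset$ for every polytope $K\subset D$.

For $\mu=0$ these are the assumptions on $f$ in [3, Theorem 4.13], restricted to $D$, with existence required on all polytopes. The next statement follows the argument of [3].

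**Proposition 2.3.** *Under $(\mathcal H_1)$–$(\mathcal H_4)$, $f$ is stable. If $haus(K,K')\le h$, then*

$$\|\sigma(K)-\sigma(K')\|\le\frac{\sqrt\alpha\,h+2\sqrt{Rh}}{\sqrt\alpha-2\sqrt\mu}.\tag{2.1}$$

*Proof.* Let $x\in S(f,K)$, $x'\in S(f,K')$ and $d=\|x-x'\|$. For $y\in K$, applying $(\mathcal H_1)$ at the midpoint of $x$ and $y$ gives $f(x,y)\ge\frac\alpha4\|x-y\|^2$. Choose $y$ within distance $h$ of $x'$. Then
$$f(x,x')\ge\tfrac\alpha4(d-h)_+^2-Rh,$$
and the same bound holds for $f(x',x)$. By $(\mathcal H_3)$ this bound is at most $\mu d^2$. Taking square roots gives (2.1), and $h=0$ gives uniqueness. □

An operator $T$ is *strongly monotone* if $\langle T(x)-T(y),x-y\rangle\ge c\|x-y\|^2$ for some $c>0$ and all $x,y$.

**Proposition 2.4.** *Let $T$ be Lipschitz and strongly monotone with constant $c$, and let $D$ be bounded and convex. Then $f(x,y)=f_T(x,y)+\frac c2\|y-x\|^2$ satisfies $(\mathcal H_1)$–$(\mathcal H_4)$ with $\mu=0$, and $S(f,K)=S(f_T,K)$ for every polytope $K\subset D$.*

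*Proof.* The functions $f(x,\cdot)$ are strongly convex and uniformly Lipschitz on $D$, and $f(x,y)+f(y,x)\le0$. Clearly $S(f_T,K)\subset S(f,K)$. For the converse, replace $y$ by $x+t(y-x)$, divide by $t$ and let $t\downarrow0$. Finally, for small $\theta>0$ the map $x\mapsto\mathrm{proj}_K(x-\theta T(x))$ is a contraction of $K$, and its fixed point is a solution. □

### 2.3. Counter machines

A *two-counter machine* has finitely many states, one of them initial, and two counters $n_2,n_3\in\mathbb N=\{0,1,\dots\}$. Each state carries one of the following instructions, where $p\in\{2,3\}$:

- halt;
- increase $n_p$ by one and go to a state $s'$;
- if $n_p=0$ go to $s'$, and otherwise decrease $n_p$ by one and go to $s''$.

The run with input $a\in\mathbb N$ starts from $(n_2,n_3)=(a,0)$. By Minsky's theorem [13, Chapter 14], there is a machine for which the set of inputs with a halting run is not recursive.

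If the run makes at least $t$ steps, its *code at time $t$* is

$$c_t=2^{-n_2(t)}\,3^{-n_3(t)}\,7^{-t}.\tag{2.2}$$

## 3. Localization and inference

In this section $f$ is stable and all polytopes lie in $D$. A solution on $K$ is also a solution on any subset that contains it. By uniqueness,

$$\sigma(K)\in K'\subset K\ \Longrightarrow\ \sigma(K')=\sigma(K).\tag{3.1}$$

This is the independence of irrelevant alternatives. Its combination with continuity was studied by Peters and Wakker [15], and the next two arguments are in that spirit.

**Lemma 3.1.** *Let $P'\subset P$ be polytopes. If $P'$ is a neighborhood of $\sigma(P')$ relative to $P$, then $\sigma(P)=\sigma(P')$.*

*Proof.* Put $P_t=(1-t)P'+tP$, so that $P'\subset P_t\subset P$. The set of $t\in[0,1]$ with $\sigma(P_t)=\sigma(P')$ is closed and contains $0$. For $t'$ near such a $t$, continuity gives $\sigma(P_{t'})\in P'$, and then $\sigma(P_{t'})=\sigma(P')$ by (3.1). The set is thus also open, so it contains $1$. □

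**Proposition 3.2.** *Let $x,z_1,\dots,z_k\in D$ be affinely independent, and let $y$ be a convex combination of $z_1,\dots,z_k$ with positive coefficients. If $\sigma([x,y])=x$, then $\sigma([x,z_l])=x$ for some $l$.*

*Proof.* The case $k=1$ is trivial. For $k=2$, put
$$P=\mathrm{conv}\{x,z_1,z_2\},\qquad P_l=\mathrm{conv}\{x,y,z_l\}.$$
Then $P=P_1\cup P_2$ and $P_1\cap P_2=[x,y]$. We may assume $\sigma(P)\in P_1$.

If $\sigma(P_2)\notin P_1$, then $P_2$ is a relative neighborhood of $\sigma(P_2)$ in $P$. Lemma 3.1 gives $\sigma(P)=\sigma(P_2)\notin P_1$, a contradiction. Hence $\sigma(P_2)\in[x,y]$. Two applications of (3.1) give $\sigma(P_2)=x$ and $\sigma([x,z_2])=x$.

For $k>2$, the point $y$ lies strictly between $z_1$ and a positive convex combination of $z_2,\dots,z_k$. Apply the case $k=2$ and induction. □

For example, let $k=3$ and suppose that $x$ is the solution on $[x,y]$. If $z_1$ and $z_2$ are the solutions on $[z_1,x]$ and $[z_2,x]$, then $x$ must be the solution on $[x,z_3]$.

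## 4. Undecidability

### 4.1. From a machine to a circuit

**Definition 4.1.** A *circuit* is a finite directed graph whose edges, called *wires*, are each labeled *main* or *auxiliary*. Every node $i$ has a rational *multiplier* $\rho_i\in\{1\}\cup[\frac1{21},\frac12]$, and every directed cycle contains a node with $\rho_i\ne1$.

Nodes carry *rules* $r=(i,E,e)$, where $E$ is a set of wires entering $i$ and $e$ is a wire leaving $i$. Each rule has a *range* $I_r$. There are three types of nodes.

- A *source* has multiplier $1$, no incoming wire, one outgoing wire $e$, and a rational value $u_i\in(0,1]$. Its rule is $(i,\emptyset,e)$, with $I_r=\{u_i\}$.
- A *relay* has wires of one label only. It has a rule $(i,\{e'\},e)$ for each incoming wire $e'$ and each outgoing wire $e$, with $I_r=[0,1]$.
- A *gate* has one main and one auxiliary incoming wire, and one main outgoing wire. Its only rule uses both incoming wires, with $I_r=[0,1]$.

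The sets of *marks* $M_e\subset(0,1]$ form the smallest family such that, for every rule $r=(i,E,e)$,

$$u\in I_r\ \text{ and }\ u\in M_{e'}\ \ \forall e'\in E\quad\Longrightarrow\quad\rho_iu\in M_e.\tag{4.1}$$

**Lemma 4.2.** *From a two-counter machine and an input $a$ one can compute a circuit with the following properties.*

i) *No wire joins a node to itself, at most one wire joins two nodes, and each node has at most three neighbors.*

ii) *Every mark is the reciprocal of a positive integer.*

iii) *There is a main wire $e_*=(i_*,j_*)$ such that $M_{e_*}$ is the set of codes of the run, and $M_e\subset M_{e_*}$ for every main wire $e$. The node $i_*$ is a relay with multiplier $1$, and no wire leaves $j_*$.*

iv) *Only the value of one source depends on $a$.*

*Proof.* We first ignore i). For each state $s$ take a relay $R_s$ with multiplier $1$. Wire a source of value $2^{-a}$ to the relay of the initial state. Translate the instructions by main wires as follows.

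- To increase $n_p$, connect $R_s$ to $R_{s'}$ through a relay with multiplier $1/(7p)$.
- To test $n_p$, connect $R_s$ to $R_{s'}$ through a gate $G_0$ with multiplier $1/7$. Also connect $R_s$ to $R_{s''}$ through a gate $G_1$ with multiplier $p/7$.

Each gate receives its auxiliary wire from its own relay $H$ with multiplier $1$. This relay is fed by a source. For each $q$ in a set $Q$, it is also connected to itself through a relay with multiplier $1/q$. All these wires are auxiliary. For $G_0$ the source has value $1$ and $Q=\{2,3,7\}\setminus\{p\}$. For $G_1$ it has value $1/p$ and $Q=\{2,3,7\}$.

The auxiliary marks entering $G_0$ are then exactly the numbers $2^{-n_2}3^{-n_3}7^{-t}$ with $n_p=0$. Those entering $G_1$ are the ones with $n_p\ge1$. By induction, the marks entering $R_s$ are exactly the codes $c_t$ at the times when the run is in state $s$.

Wire every $R_s$ to a common relay, and wire that relay to a final relay $j_*$. Both have multiplier $1$.

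Only relays with multiplier $1$ can have more than three wires. Replace such a relay, with $k$ incoming and $l$ outgoing wires, by a directed chain of $k+l$ relays with multiplier $1$. The first $k$ receive one old wire each, and the last $l$ emit one each. Then subdivide every wire by a relay with multiplier $1$. These changes preserve the marks delivered and the condition on cycles, and they ensure i). Let $e_*$ be the wire entering $j_*$. Properties ii)–iv) follow from the description of the marks. □

### 4.2. From a circuit to a perturbation of the constraints

Fix the circuit of Lemma 4.2 and number its nodes $1,2,\dots$ Let $\gamma(s)=(s,s^2,\dots,s^8)$, and put
$$x_i(u)=(1-u)\gamma(2i)+u\,\gamma(2i+1)\quad(u\in\mathbb R),\qquad\Sigma_i=x_i([0,1]).$$
Any nine distinct points of the curve $\gamma$ are affinely independent. Hence points chosen one each from up to four different segments $\Sigma_i$ are affinely independent. In particular, the segments are disjoint.

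For a wire $e=(i,j)$ define
$$z_e(v)=x_j(v)\quad(e\neq e_*),\qquad z_{e_*}(v)=x_{i_*}(v)+x_{j_*}(0)-x_{i_*}(0).$$

Give a wire $e'$ entering $i$ the weight $w_{e'}=2$ if it is main, and $w_{e'}=\rho_i$ if it is auxiliary. The sum $W_i=\sum_{e'\in E}w_{e'}$ is the same for all rules $(i,E,e)$ at $i$. Put $W_i=0$ if $i$ has no rule. For $r=(i,E,e)$ set

$$m_r(u)=z_e(\rho_iu)+\sum_{e'=(k,i)\in E}w_{e'}\,x_k(u/\rho_k)-(1+W_i)\,x_i(u),\tag{4.2}$$

$$\Delta_r=\mathrm{conv}\{0,m_r(0),m_r(1)\},\qquad\Delta_*=[\,0,\ x_{i_*}(0)-x_{j_*}(0)\,].$$

Since $m_r$ is affine, $m_r(u)\in\Delta_r$ for $u\in[0,1]$. We shall prescribe the solutions

$$x_i(u)\in S\big(f,\ x_i(u)+\Delta_r\big)\quad\text{for every rule }r=(i,E,e)\text{ and every }u\in I_r,\tag{4.3}$$

$$x_{j_*}(0)\in S\big(f,\ x_{j_*}(0)+\Delta_*\big).\tag{4.4}$$

We now gather these conditions into one path. Choose an integer matrix $A$ whose rows include those of a system of inequalities defining each polytope $\Delta\in\{\Delta_r\}_r\cup\{\Delta_*\}$. Let $h_\Delta$ be the vector of maxima of the rows of $A$ over $\Delta$. Since $\Delta$ is bounded,

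$$K(Ax+t\,h_\Delta)=x+t\Delta,\qquad x\in\mathbb R^8,\ t\in[0,1].\tag{4.5}$$

Take $b=Ax+th_\Delta$ and $\xi=x$, and move $(x,t)$ as follows. For each rule, with $\Delta=\Delta_r$, make four affine moves:

1. bring $x$ to $x_i(\min I_r)$, with $t=0$;
2. raise $t$ to $1$;
3. slide $x$ to $x_i(\max I_r)$;
4. lower $t$ to $0$.

Treat $\Delta_*$ in the same way at the point $x_{j_*}(0)$. Finally, with $t=0$, visit all the points $x_i(0)$, $x_i(1)$ and $z_{e_*}(1)$. Give every move the same share of $[0,1]$, and call the resulting path $\pi_a$.

If $D$ contains the polytopes of this path and $f(x,x)\ge0$ on $D$, then $f$ realizes $\pi_a$ exactly when (4.3) and (4.4) hold. By Lemma 4.2 iv), neither $A$ nor the number of moves depends on $a$. The paths $\pi_a$ are uniformly bounded and uniformly Lipschitz.

**Lemma 4.3.** *Let a stable bifunction realize $\pi_a$. For every wire $e=(i,j)$ and every $v\in M_e$, the number $u=v/\rho_i$ lies in $(0,1]$, and*

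$$\sigma\big([x_i(u),z_e(v)]\big)=x_i(u).\tag{4.6}$$

*Proof.* The convex set $D$ contains all the $\Sigma_i$ and $z_{e_*}([0,1])$. We use induction on the derivation of $v$ by (4.1). Let $r=(i,E,e)$ be the last rule applied, so that $u\in I_r$ and $u\in M_{e'}$ for all $e'\in E$. Put
$$x=x_i(u),\qquad y=x+\frac{m_r(u)}{1+W_i}.$$
Then $[x,y]\subset x+\Delta_r$, and (4.3) gives $\sigma([x,y])=x$.

By (4.2), $y$ is a positive convex combination of $z_e(v)$ and the points $x_k(u/\rho_k)$ with $(k,i)\in E$. The induction hypothesis gives $x_k(u/\rho_k)\in\Sigma_k$ and
$$\sigma\big([x_k(u/\rho_k),x]\big)=x_k(u/\rho_k)\ne x.$$
Here we used $e_*\notin E$, which holds because no wire leaves $j_*$.

These points, together with $x$ and $z_e(v)$, are affinely independent. For $e\ne e_*$ they lie on at most four different segments. For $e=e_*$ there is one $k$, and $z_e(v)-x=\gamma(2j_*)-\gamma(2i_*)$ is not parallel to the affine hull of $\Sigma_{i_*}\cup\Sigma_k$. Proposition 3.2 now leaves only the possibility (4.6). □

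### 4.3. Construction of a strongly monotone operator

In this subsection $\varepsilon>0$ is arbitrary. If the run halts, we also allow $\varepsilon=0$. Write $I_r^\varepsilon=I_r\setminus(0,\varepsilon)$, which is a compact set.

**Lemma 4.4.** *There are Lipschitz functions $s_e:[0,1]\to\mathbb R$ and $\delta>0$ such that $s_{e_*}(0)=-2$ and, for every rule $r=(i,E,e)$,*

$$s_e(\rho_iu)-\sum_{e'\in E}w_{e'}s_{e'}(u)\ge2\delta,\quad\forall u\in I_r^\varepsilon.\tag{4.7}$$

*Proof.* By compactness, it suffices to make the left side positive.

*Auxiliary wires.* Let $\nu_e$ be the greatest length of a directed walk that ends with $e$ and whose wires all leave nodes with multiplier $1$. Put $\nu_e=0$ if there is no such walk. The condition on cycles makes $\nu_e$ finite.

Set $k_e=2-2^{-\nu_e}\in[1,2)$. If $e'$ enters $i$ and $e$ leaves $i$, then $k_e>\rho_ik_{e'}$. Indeed, either $\rho_i\le\frac12$, or $\rho_i=1$ and $\nu_e>\nu_{e'}$.

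By Lemma 4.2 ii), the set $F_e=M_e\cup\{0\}$ is closed. With $C_1>0$ to be chosen, define
$$s_e(v)=k_e-C_1\operatorname{dist}(v,F_e).$$
At a source, the left side of (4.7) equals $k_e>0$. At a relay we have $\rho_iF_{e'}\subset F_e$, and so
$$s_e(\rho_iu)-\rho_is_{e'}(u)\ge k_e-\rho_ik_{e'}>0.$$

*Main wires.* The sets $M'_e=M_e\cap[\varepsilon/42,1]$ are finite. This follows from Lemma 4.2 ii) if $\varepsilon>0$, and from iii) if the run halts.

Consider the pairs $(e,v)$ with $e$ main and $v\in M'_e$. Draw an arrow from $(e',u)$ to $(e,\rho_iu)$ whenever both are such pairs, $e'$ enters $i$ and $e$ leaves $i$. These arrows form no cycle, because the product of the multipliers along a closed walk is less than $1$. We can therefore choose heights $H(e,v)\ge3$ that at least double along each arrow. Let $\bar H$ bound all the heights.

Call $u_0$ *blocked* at a gate with main input $e'$ and auxiliary input $e''$ if $u_0\in M'_{e'}\setminus M_{e''}$. There are finitely many such cases. Choose $\eta\in(0,1)$ with $\operatorname{dist}(u_0,F_{e''})\ge2\eta$ in all of them. Then choose $C_1$ with $C_1\eta\ge2+42\bar H$. Define
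$$\beta(t)=\Big(1-\frac{|t-1|}\eta\Big)_+,\qquad s_e(v)=-2+\max_{v_0\in M'_e}H(e,v_0)\,\beta(v/v_0),$$
where an empty maximum is $0$. Then $s_e(0)=-2$. At a source with $I_r^\varepsilon\neq\emptyset$, the left side of (4.7) is at least $1$.

Now take a rule with main input $e'$ and output $e$, and let $u\in I_r^\varepsilon$. Put $Z=0$ at a relay and $Z=\rho_is_{e''}(u)$ at a gate, so that $Z<2$. With $B=s_{e'}(u)+2\ge0$, the left side of (4.7) equals

$$\big(s_e(\rho_iu)+2\big)-2B+(2-Z).\tag{4.8}$$

This is positive if $B=0$. Otherwise $B=H(e',u_0)\beta(u/u_0)$ for some $u_0\in M'_{e'}$ with $|u-u_0|<\eta u_0$. In particular $u>0$, hence $u\ge\varepsilon$ and $u_0>\varepsilon/2$.

*First case: $u_0$ is not blocked.* Then $\rho_iu_0\in M_e$ and $\rho_iu_0\ge\varepsilon/42$. Therefore
$$s_e(\rho_iu)+2\ge H(e,\rho_iu_0)\,\beta(u/u_0)\ge2B,$$
and (4.8) is positive.

*Second case: $u_0$ is blocked.* Then $\operatorname{dist}(u,F_{e''})\ge\eta$. Therefore $Z\le\rho_i(2-C_1\eta)\le-2\bar H$, and (4.8) is again positive. □

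**Lemma 4.5.** *There is a $C^\infty$, Lipschitz, strongly monotone operator $T:\mathbb R^8\to\mathbb R^8$ such that $f_T$ satisfies (4.4), and satisfies (4.3) for all $u\in I_r^\varepsilon$.*

*Proof.* Take $s_e$ and $\delta$ from Lemma 4.4, and let $\ell$ be a common Lipschitz constant of the $s_e$. Put
$$L=1+\frac{\ell^2}{2\delta},\qquad\kappa_i=\frac{\rho_i^2+W_i}{1+W_i}>0.$$

*Step 1: definition on $\Sigma=\bigcup_i\Sigma_i$.* For each node $i$ and each $u\in[0,1]$ we construct an affine function $\tau_{i,u}$ on $\mathbb R^8$. For all $v\in\mathbb R$, it is to satisfy

$$\tau_{i,u}(x_i(v))=L\kappa_i\,u(v-u),\tag{4.9}$$

$$\tau_{i,u}(x_j(v))=s_e(\rho_iu)-\delta+L\rho_iu\,(v-\rho_iu)\quad\text{if }e=(i,j)\text{ is a wire},\tag{4.10}$$

$$\tau_{i,u}(x_k(v))=-s_{e'}(u)+Lu\,(\rho_kv-u)\quad\text{if }e'=(k,i)\text{ is a wire}.\tag{4.11}$$

We also require $\tau_{i,u}\le-1$ on all the other segments.

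Composition with $\gamma$ identifies affine functions on $\mathbb R^8$ with polynomials of degree at most $8$. Let $N_i$ consist of $i$ and its neighbors, so that $|N_i|\le4$. The right sides of (4.9)–(4.11) are affine in $v$. By Lemma 4.2 i), they amount to prescribing one value at each of the integers $2j$ and $2j+1$, $j\in N_i$. Lagrange interpolation gives a solution $\tau^0_{i,u}$ whose coefficients are Lipschitz in $u$.

Let $\omega_i$ be the affine function with
$$\omega_i(\gamma(s))=\prod_{j\in N_i}(s-2j)(s-2j-1).$$
It vanishes on the lines $x_j(\mathbb R)$ with $j\in N_i$, and it is at least $2$ on every other segment. So $\tau_{i,u}=\tau^0_{i,u}-C_2\,\omega_i$ meets all the requirements if $C_2$ is a large enough constant.

Define $T(x_i(u))=\nabla\tau_{i,u}$. This map is Lipschitz on $\Sigma$. Since $\tau_{i,u}(x_i(u))=0$, we have

$$\langle T(x_i(u)),\,y-x_i(u)\rangle=\tau_{i,u}(y),\quad\forall y\in\mathbb R^8.\tag{4.12}$$

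*Step 2: strong monotonicity on $\Sigma$.* Let $x=x_i(u)$ and $y=x_j(v)$ belong to $\Sigma$. By (4.12),
$$\langle T(x)-T(y),x-y\rangle=-\tau_{i,u}(y)-\tau_{j,v}(x).$$
If $i=j$, this equals $L\kappa_i(u-v)^2$. If $i$ and $j$ are distinct and not neighbors, it is at least $2$. If $e=(i,j)$ is a wire, it equals
$$\delta+s_e(v)-s_e(\rho_iu)+L(v-\rho_iu)^2\ \ge\ \delta-\frac{\ell^2}{4L}\ \ge\ \frac\delta2.$$
As $\Sigma$ is bounded, $T$ is strongly monotone on $\Sigma$.

*Step 3: the prescribed solutions.* Since $\rho_{i_*}=\kappa_{i_*}=1$, formulas (4.9) and (4.10) give
$$\tau_{i_*,u}(z_{e_*}(v))=s_{e_*}(u)-\delta+Lu(v-u).$$
So (4.10) holds for every wire with $z_e(v)$ in place of $x_j(v)$. For a rule $r=(i,E,e)$, for $u\in I_r^\varepsilon$ and for any real $u'$, we obtain from (4.2) that

$$\begin{aligned}\langle T(x_i(u)),m_r(u')\rangle={}&s_e(\rho_iu)-\delta-\sum_{e'\in E}w_{e'}s_{e'}(u)\\&+Lu(u'-u)\big[\rho_i^2+W_i-(1+W_i)\kappa_i\big].\end{aligned}$$

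The bracket vanishes by the choice of $\kappa_i$. Hence, by (4.7),

$$\langle T(x_i(u)),m_r(0)\rangle=\langle T(x_i(u)),m_r(1)\rangle\ge\delta.\tag{4.13}$$

Moreover, (4.11) gives

$$\langle T(x_{j_*}(0)),\,x_{i_*}(0)-x_{j_*}(0)\rangle=-s_{e_*}(0)=2.\tag{4.14}$$

*Step 4: extension.* Let $c$ and $\ell'>c$ be strong monotonicity and Lipschitz constants of $T$ on $\Sigma$, and put $\theta=c/\ell'^2$. Then $G=\mathrm{Id}-\theta T$ is Lipschitz on $\Sigma$ with constant $(1-c^2/\ell'^2)^{1/2}<1$.

By Kirszbraun's theorem [11], a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Extend $G$ in this way. Then $(\mathrm{Id}-G)/\theta$ is a Lipschitz, strongly monotone extension of $T$ to $\mathbb R^8$.

Convolution with a smooth probability density of small support preserves both properties and changes the operator uniformly little. The scalar products in (4.13) and (4.14) therefore stay positive. This proves the required cases of (4.3), and (4.4). □

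### 4.4. The main result

**Theorem 4.6.** *For every two-counter machine there are an integer matrix $A$ with eight columns and a computable sequence $(\pi_a)_{a\in\mathbb N}$ of uniformly bounded, uniformly Lipschitz paths for $A$, such that for each $a$ the following are equivalent:*

i) *the run with input $a$ halts;*

ii) *$\pi_a$ is realized by a $C^\infty$, Lipschitz, strongly monotone operator on $\mathbb R^8$;*

iii) *$\pi_a$ is realized by a bifunction satisfying $(\mathcal H_1)$–$(\mathcal H_4)$ with $\mu=0$;*

iv) *$\pi_a$ is realized by a stable bifunction.*

*Moreover, whether or not the run halts, for every finite set of parameters $\lambda$ there is an operator with the properties in ii) that has the prescribed solutions at these parameters.*

*Proof.* Take the paths of Subsection 4.2. The implication i) ⇒ ii) is Lemma 4.5 with $\varepsilon=0$. Proposition 2.4, applied on the convex hull of the polytopes of the path, gives ii) ⇒ iii). Proposition 2.3 gives iii) ⇒ iv).

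Assume iv), and put
$$J=[x_{i_*}(0),x_{j_*}(0)],\qquad g=x_{i_*}(1)-x_{i_*}(0).$$
Every code $c_t$ of the run is a mark of $e_*$, and $[x_{i_*}(c_t),z_{e_*}(c_t)]=J+c_tg$. By (4.4) and Lemma 4.3,

$$\sigma(J)=x_{j_*}(0),\qquad\sigma(J+c_tg)=x_{i_*}(c_t).$$

The first coordinates of these two points are $2j_*$ and $2i_*+c_t$. Therefore

$$\|\sigma(J+c_tg)-\sigma(J)\|\ge1.\tag{4.15}$$

If the run were infinite, then $c_t\le7^{-t}\to0$, and (4.15) would contradict the continuity of $\sigma$. This proves i).

Finally, finitely many parameters involve only finitely many values of $u$ in (4.3). Apply Lemma 4.5 with $\varepsilon>0$ smaller than all the positive ones. □

**Corollary 4.7.** *There is a fixed integer matrix $A$ with eight columns that has the following property. Let $\mathcal C$ be any class of stable bifunctions that realizes every path realized by a $C^\infty$, Lipschitz, strongly monotone operator. Then no algorithm decides whether a given path for $A$ is realized by a member of $\mathcal C$.*

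*Proof.* Apply Theorem 4.6 to Minsky's machine. A member of $\mathcal C$ realizes $\pi_a$ exactly when the run with input $a$ halts. □

**Remark 4.8.**

- By Propositions 2.3 and 2.4, the corollary applies to the class $(\mathcal H_1)$–$(\mathcal H_4)$, with $\mu=0$ or with $\mu<\alpha/4$. It also applies to its subclass of monotone bifunctions that are strongly convex in the second argument.
- For finitely many observations, consistency with a strongly monotone operator is a linear feasibility problem in the unknown values of $T$. This follows from Step 4 above. So the passage from finitely many observations to one piecewise affine path is what destroys decidability for this class.
- The implication iv) ⇒ i) uses only (3.1) and continuity. It therefore holds for every continuous choice rule on polytopes that satisfies the independence of irrelevant alternatives.

## 5. Application to error bounds

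Suppose now that a path is known to come from a stable problem. One may look, among all the bifunctions realizing it, for one with the smallest constant in (1.3). The paths $\pi_a$ have a common Lipschitz constant, but they force very large constants in other directions of perturbation.

Keep the matrix $A$ and the paths of Corollary 4.7. The segment $J$ and the vector $g$ do not depend on $a$. For a stable bifunction, write $x_b=\sigma(K(b))$ whenever $K(b)$ is a polytope contained in $D$.

**Theorem 5.1.** *Suppose that the run with input $a$ halts after $t$ steps, and let $f$ be any stable bifunction realizing $\pi_a$.*

(1) *If (1.3) holds for some $q>0$ and all such $b,b'$, then $C\ge\big(7^t/\|Ag\|\big)^q$.*

(2) *If $f$ satisfies $(\mathcal H_1)$–$(\mathcal H_4)$ with $\mu=0$, and $7^t\ge2\|g\|$, then $R/\alpha\ge7^t/(16\|g\|)$.*

*Proof.* By (4.5), $J=K(b)$ for some $b$. Then $J+c_tg=K(b')$ with $b'=b+c_tAg$. By (4.15),

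$$\|b-b'\|\le7^{-t}\|Ag\|,\qquad\|x_b-x_{b'}\|\ge1.\tag{5.1}$$

This proves (1). For (2), apply (2.1) to the same two segments, with $h=7^{-t}\|g\|\le\frac12$. We get $1\le\frac12+2\sqrt{Rh/\alpha}$, that is, $R/\alpha\ge1/(16h)$. □

**Corollary 5.2.** *There is no computable function $\varphi:\mathbb N\to\{1,2,\dots\}$ such that every path $\pi_a$ having a stable realization has one satisfying*

$$\|b-b'\|\le1/\varphi(a)\quad\Longrightarrow\quad\|x_b-x_{b'}\|<1.$$

*Proof.* By Theorem 4.6 and (5.1), every halting run would satisfy $7^t<\|Ag\|\,\varphi(a)$. Simulating the machine up to this bound would decide whether it halts. □

**Remark 5.3.** The estimates of [3, 17] apply to suitable realizations of every halting path, and they give finite constants in terms of the bifunction or the operator. Corollary 5.2 shows that these constants cannot be replaced by quantities computed from the constraints and the solution path. This remains true with any smaller fixed exponent, or with a neighborhood of computable radius, and even if the most favorable realization is chosen.
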